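# The Cost of Worst-Case-Regret Robustness in Bandits with Imperfect Context

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits with imperfect context, an agent selects an arm knowing only a region that contains the true context. Yang and Ren (2021) posed two objectives: approach the optimal worst-case reward (Type-I), or approach the optimal worst-case regret (Type-II). We show that Type-II has a learning cost that remains when rewards are observed without noise. For $K\ge4$ arms and reward classes of dimension $\bar d$, the minimax excess over the Type-II benchmark is $\Theta(\min\{(K\bar d^2T)^{1/3},\sqrt{\bar dT}\})$, with no logarithmic gap. For the Gaussian kernel and smooth Matérn kernels, it is $\Theta(T^{1/3})$ for every positive defense budget. In all these cases the Type-I excess is bounded in $T$. Four arms are necessary: with three, the Type-II excess is $O(\bar d\log T)$. For linear classes, noise of level $b$ adds at most $\tilde O(b\bar d\sqrt T)$ to the general rate, up to logarithmic factors. No upper bound needs a coverage condition.

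## 1 Introduction

A scheduler often chooses a datacenter from a workload forecast and learns the real workload afterwards. Yang and Ren (2021) model this as a contextual bandit in which the true context lies in a *defense region* around the forecast and is revealed after arm selection.

Their two guarantees differ in strength. MaxMinUCB meets the Type-I objective with the usual confidence-width bound of perfect-context learning. MinWD meets the Type-II objective with excess $\tilde O(T^{3/4}+T^{1-1/(2d)})$, where $d$ is the context-arm dimension. The latter bound assumes that the algorithm's own trajectory keeps revisiting every small cell of the context-arm space, and its exponents do not improve as the noise vanishes.

We ask whether Type-II robustness can be made as cheap as Type-I. With four or more arms it cannot, and we determine the extra cost.

Regret depends on the reward of the best arm at the true context, and a robust agent may have no reason to play that arm. Suppose that the contexts at which this reward is unknown occur at rate $\omega$. Learning it by trial costs about $1/\omega$. Hedging without learning it costs about $\sqrt{\omega T}$. At $\omega=T^{-1/3}$, both cost $T^{1/3}$.

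We turn this into a lower bound for all algorithms and then give two algorithms. HedgeMR matches the lower bound in $K$, $\bar d$ and $T$. SlackMR shows that with three arms, exploration can be paid for by slack in the benchmark, so the cube root disappears.

## 2 Related Work

**Imperfect context.** The model and both objectives are due to Yang and Ren (2021). Kirschner and Krause (2019) and Wang et al. (2023) instead assume a statistical relation between the information available before and after arm selection. We know of no published lower bound for Type-II robustness beyond those inherited from ordinary bandits.

**Unknown games.** For a fixed defense region, the Type-I excess is the pure-strategy maximin regret of Ito et al. (2026). GP-MW (Sessa et al. 2019) competes with the best fixed arm when the opponent's action is revealed. For a fixed region, it therefore gives a $\sqrt T$-type bound for Type-II. Exp4 (Auer et al. 2002), run over a cover of the reward class, does so for changing regions. These bounds remain of order $\sqrt T$ without noise. Our contribution is the optimal rate below that level.

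**Low-noise bandits.** Iwazaki (2025) proves constant regret for noise-free GP-UCB with Gaussian and smooth Matérn kernels. Jia et al. (2024) give variance-dependent bounds for perfect context. Their noise-free lower bounds grow with $T$ only if the eluder dimension does. Ours holds for a fixed class of two functions.

**Techniques.** HedgeMR uses optimistic regularized updates (Rakhlin and Sridharan 2013) and chaining (Cesa-Bianchi and Lugosi 1999). Scoring a model by its maximum reward at past contexts comes from Feel-Good Thompson Sampling (Zhang 2022). Wei, Luo and Agarwal (2020) combine optimistic updates with uniform exploration for contextual bandits with loss predictors.

## 3 Problem Formulation

The context space $\mathcal X\subset\mathbb R^{d_x}$ is compact, and the arm set $\mathcal A$ has $K$ elements. The reward function $f$ belongs to a known class $\mathcal F$ of continuous functions $\mathcal X\times\mathcal A\to[-1,1]$. We study two kinds of class.

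- A **linear class** of dimension $\bar d$ consists of the functions bounded by $1$ in a $\bar d$-dimensional linear space.
- A **smooth kernel class** is the unit ball of the RKHS $\mathcal H$ of a Gaussian kernel, or of a Matérn kernel with smoothness $\nu>d_x$. Here $\mathcal X=[0,1]^{d_x}$, the arms are points in a Euclidean space, and $k(z,z)=1$.

### 3.1 Context Imperfectness

Fix a budget $\Delta>0$ and let $\mathcal B_\Delta(\hat x)=\{x\in\mathcal X:\|x-\hat x\|\le\Delta\}$. In round $t$, the environment chooses $\hat x_t$ and $x_t\in\mathcal B_\Delta(\hat x_t)$. It may use $f$ and the past, but not the agent's current random draw. The agent sees $\hat x_t$ and selects $a_t$. It then observes $x_t$ and $y_t=f(x_t,a_t)+n_t$, where $n_t$ is conditionally $b$-sub-Gaussian.

The horizon $T$ is known. We take $b=0$ unless stated otherwise.

### 3.2 Reward Estimation

Let $\mathcal F_t$ be the set of functions in $\mathcal F$ that agree with the observations before round $t$. Define the confidence widths
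$$s_t(x,a)=\sup_{g,g'\in\mathcal F_t}|g(x,a)-g'(x,a)|,\qquad \bar s_t=\max_a s_t(x_t,a).$$

Let $H(u)$ be the logarithm of the smallest size of a partition of $\mathcal F$ into sets of sup-norm diameter at most $u$.

Let $D(u)$ be the greatest length of a sequence $z_1,z_2,\ldots$ in $\mathcal X\times\mathcal A$ such that, for each $i$, two functions in $\mathcal F$ agree at $z_1,\ldots,z_{i-1}$ and differ by more than $u$ at $z_i$. This is a noise-free form of the eluder dimension (Russo and Van Roy 2013). By definition,
$$\#\{t:s_t(x_t,a_t)>u\}\le D(u).\tag{1}$$

**Lemma 1.** *A linear class has $H(u)\le\bar d\log(1+4/u)$ and $D(u)\le\bar d$. Both kinds of class satisfy*
$$H(u),\,D(u)\le Lu^{-\alpha}\quad\text{for }0<u\le2\tag{2}$$
*with some $L\ge1$ and $\alpha\in(0,1)$. For a linear class, one can take $L=2\bar d$ and $\alpha=1/2$. For the Gaussian kernel, every $\alpha\in(0,1)$ is possible.*

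All proofs are in the appendices.

## 4 Robustness Objectives

### 4.1 Type-I Robustness

Let $MF_t=\max_a\min_{x\in\mathcal B_\Delta(\hat x_t)}f(x,a)$. The Type-I excess is $\sum_t[MF_t-f(x_t,a_t)]$.

Run MaxMinUCB with $U_t=\sup_{g\in\mathcal F_t}g$, that is, choose $a_t$ to maximize $\inf_{x\in\mathcal B_\Delta(\hat x_t)}U_t(x,a)$. Yang and Ren's argument gives
$$MF_t\le U_t(x_t,a_t)\le f(x_t,a_t)+s_t(x_t,a_t).$$
By (1), the Type-I excess is at most $\int_0^2D(u)\,du$. This is at most $2\bar d$ for a linear class, and is finite for a smooth kernel class. The same bound holds for ordinary regret with perfect context.

### 4.2 Type-II Robustness

For $g\in\mathcal F$, write $g^*(x)=\max_ag(x,a)$ and $r_g(x,a)=g^*(x)-g(x,a)$. Let
$$MR_t(g)=\min_a\max_{x\in\mathcal B_\Delta(\hat x_t)}r_g(x,a),$$
and let $\pi_t(g)$ be a minimizing arm.

**Definition 1.** The *Type-II excess* is
$$\mathcal E_T=\sum_{t=1}^T\big[r_f(x_t,a_t)-MR_t(f)\big].$$
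Its minimax value $\mathcal E_T^*(\mathcal F)$ is the infimum, over randomized algorithms, of the supremum of $\mathbb E\,\mathcal E_T$ over $f\in\mathcal F$ and environments.

Type-II robustness in Yang and Ren's sense means that $\mathcal E_T$ is sublinear.

**Remark 1.** Randomization hidden from the environment is necessary. Take arms $\pm$, two contexts $\pm$ in one defense region, and $f_\sigma(x,a)=\mathbf 1\{a=\sigma,\,x=-\sigma\}$ for a uniform sign $\sigma$. Then $MR_t=0$. If $x_t=a_t$, every reward is zero and $\mathbb E\,\mathcal E_T=T/2$. Against a deterministic algorithm, such as MinWD, this context sequence can be fixed in advance.

### 4.3 Separation of the Two Objectives

**Definition 2.** Name two arms $+$ and $-$, and call the others *probes*. Functions $f_+,f_-$ form an *$(n,\kappa)$-hard pair* on a defense region $B$, with $\kappa>0$, if there are contexts $x_{j,v}\in B$, for $j\in\{1,\ldots,n\}$ and $v\in\{-1,0,1\}$, such that for both signs $\sigma$:

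- **(a)** $f_\sigma(x_{j,v},\pm)=\pm\kappa v$.
- **(b)** Every $x_{j,v}$ maximizes $r_{f_\sigma}(\cdot,\sigma)$ over $B$.
- **(c)** For every probe $a$ and every $v$, $\frac1n\sum_jf_\sigma(x_{j,v},a)\le-\kappa$.
- **(d)** For every probe $a$, $f_+(x_{j,v},a)=f_-(x_{j,v},a)$ holds for all $j$ if $v=0$, and for all but at most two $j$ if $v=\pm1$.

Condition (b) leaves no slack in the benchmark. By (c) and (d), probes are costly, and they can reveal $\sigma$ only when $v\ne0$.

**Lemma 2.** *For an $(n,\kappa)$-hard pair and an integer $\tau\ge1$, there are distributions $Q_\pm$ on $B$ with the following property. Let $\sigma$ be uniform, let $f=f_\sigma$, keep the region $B$ fixed, and draw $x_t$ i.i.d. from $Q_\sigma$. Every algorithm then has nonnegative expected excess in each round, and*
$$\mathbb E\,\mathcal E_\tau\ge\frac{\kappa}{12}\min\{(n\tau)^{1/3},\sqrt\tau\}.$$

**Theorem 3.** *Let $K\ge4$ and $\Delta>0$.*

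1. *For every $\bar d\ge2$, there is a linear class of dimension $\bar d$ such that, for all $T\ge\bar d$,*
$$\mathcal E_T^*(\mathcal F)\ge c_0\min\{(K\bar d^2T)^{1/3},\sqrt{\bar dT}\},$$
*where $c_0>0$ is an absolute constant.*
2. *Every smooth kernel class satisfies $\mathcal E_T^*(\mathcal F)\ge c_1T^{1/3}$, where $c_1>0$ does not depend on $T$.*

**Remark 2.** The hard functions do not depend on $T$, and the contexts do not react to the agent. The bounds also hold under Gaussian noise, since a noise-free agent could add that noise itself. They concern the model without MinWD's coverage condition.

## 5 Robust Bandit Arm Selection

Both algorithms partition $\mathcal F$ into finitely many *cells*. Let $\mathcal C_t$ be the set of cells that meet $\mathcal F_t$. At the start of round $t$, choose a representative $g_{t,c}\in c\cap\mathcal F_t$ for each $c\in\mathcal C_t$, and set $m_t(c)=MR_t(g_{t,c})$.

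### 5.1 HedgeMR: Hedge over Minimax-Regret Arms

#### Algorithm

According to a model $g$, the arm $\pi_t(g)$ earns at least $g^*(x_t)-MR_t(g)$. HedgeMR scores the model by this promised reward. The second term is known before arm selection. The first varies by at most $\bar s_t$ across surviving models, and occasional exploration reduces $\bar s_t$.

> **Algorithm 1 (HedgeMR).** The inputs are cells of diameter at most $1/T$, a regularizer $\Psi$, and a rate $\rho$. Set $G_0=0$. In round $t$:
>
> 1. Receive $\hat x_t$. Let $p_t$ maximize $\langle p,G_{t-1}-m_t\rangle+\Psi(p)$ over distributions on $\mathcal C_t$.
> 2. Draw $c_t\sim p_t$. With probability $\rho$, play a uniform arm. Otherwise play $\pi_t(g_{t,c_t})$.
> 3. Observe $x_t,y_t$. On $\mathcal C_t$, set $\ell_t(c)=g_{t,c}^*(x_t)$ and $G_t=G_{t-1}+\ell_t-m_t$.

The regularizer is a weighted sum of entropies. Appendix C specifies all inputs.

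#### Analysis

**Theorem 4.** *If $\mathcal F$ satisfies (2), then HedgeMR achieves*
$$\mathbb E\,\mathcal E_T\le C_\alpha\min\{(KL^2T)^{1/3},\sqrt{LT}\},$$
*where $C_\alpha$ depends only on $\alpha$.*

Lemma 1 and Theorems 3 and 4 give the minimax rates.

**Corollary 4.1.** *Let $K\ge4$. For $2\le\bar d\le T$, the supremum of $\mathcal E_T^*(\mathcal F)$ over linear classes of dimension $\bar d$ is*
$$\Theta\big(\min\{(K\bar d^2T)^{1/3},\sqrt{\bar dT}\}\big).$$
*For every smooth kernel class and every $\Delta>0$, $\mathcal E_T^*(\mathcal F)=\Theta(T^{1/3})$.*

The upper bound extends to noisy rewards.

**Theorem 5.** *Consider a linear class, any $b\ge0$, and $\delta\in(0,1/5)$. Put $\Gamma=\bar d\log(2T/\delta)$. With ridge-regression confidence sets as $\mathcal F_t$, HedgeMR satisfies, with probability at least $1-5\delta$,*
$$\mathcal E_T\le C\Big(b\Gamma\sqrt T+\min\{(K\Gamma^2T)^{1/3},\sqrt{\Gamma T}\}\Big),$$
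*where $C$ is an absolute constant.*

**Remark 3.** Rewards that ignore the context have $MR_t=0$, so the usual two-armed lower bound $\Omega(b\sqrt T)$ applies for $b\le1$. For fixed $K\ge4$ and $\bar d\ge2$, the worst-case rate is therefore $\tilde\Theta(T^{1/3}+b\sqrt T)$ throughout $0\le b\le1$.

### 5.2 SlackMR: Explore Within the Slack

#### Algorithm

Let $K=3$, duplicating an arm if there are fewer. Suppose that the agent hedges between arms 1 and 2. At a context where arm 3 is optimal, exploring it costs nothing. At any other context, arm 1 or arm 2 has zero regret, which creates slack. SlackMR explores at a rate that this slack can cover.

> **Algorithm 2 (SlackMR).** Use $e^{H(u)}$ cells of diameter at most $u$. Set $G_0=0$. In round $t$:
>
> 1. Receive $\hat x_t$. Let $p_t\propto\exp(G_{t-1}-m_t)$ on $\mathcal C_t$.
> 2. Let $P_a$ be the $p_t$-probability that $\pi_t(g_{t,c})=a$. Let $M_a$ be the conditional mean of $m_t(c)$ on that event, or $0$ if $P_a=0$. Label the arms so that $P_1\ge P_2\ge P_3$.
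> 3. Put $\mu=\max(M_1,M_2)$ and $\rho=P_2\mu^2/128$. Draw $a_t$ from $q_t(a)=(1-\rho)P_a+\rho\mathbf 1\{a=3\}$.
> 4. Observe $x_t,y_t$. Set $\ell_t(c)=\sum_aq_t(a)r_{g_{t,c}}(x_t,a)$ and $G_t=G_{t-1}+\ell_t-m_t$.

#### Analysis

The next lemma bounds the growth of the total weight by the chance of observing a new reward value.

**Lemma 6.** *Let $\mathcal U_t$ be the set of arms $a$ for which $g_{t,c}(x_t,a)$ varies by more than $u$ over $c\in\mathcal C_t$. For an absolute constant $C$,*
$$\mathbb E_{p_t}e^{\ell_t}-\mathbb E_{p_t}e^{m_t}\le C\big(q_t(\mathcal U_t)+u\big).$$

**Theorem 7.** *For $K\le3$ and $u\in(0,1]$, SlackMR achieves*
$$\mathbb E\,\mathcal E_T\le H(u)+C\big(D(u)+uT\big).$$
*With $u=1/T$, this is $O(\bar d\log 2T)$ for a linear class. For the Gaussian kernel, it is $O(T^\varepsilon)$ for every $\varepsilon>0$.*

### 5.3 Summary of Main Results

The table gives the noise-free excess. The linear row is the worst case over classes.

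| Class | Type-I | Type-II, $K\le3$ | Type-II, $K\ge4$ |
|---|---|---|---|
| Linear | $O(\bar d)$ | $O(\bar d\log T)$ | $\Theta(\min\{(K\bar d^2T)^{1/3},\sqrt{\bar dT}\})$ |
| Gaussian kernel | $O(1)$ | $O(T^\varepsilon)$ for all $\varepsilon>0$ | $\Theta(T^{1/3})$ |

## 6 Example

The separation already occurs for rewards that are affine in the context. Let the defense region be the square $[-1,1]^2$, write $x=(w,v)$, and give four arms the rewards
$$\frac v8,\qquad-\frac v8,\qquad\frac{\sigma v+4w-2}{8},\qquad\frac{\sigma v-4w-2}{8}.$$
Only the sign $\sigma$ is unknown. Call the first two arms $+$ and $-$. Arm $\sigma$ has regret $\max\{0,-2\sigma v,4|w|-2\}/8$, which attains its maximum $1/4$ whenever $|w|=1$.

The six contexts $(\pm1,v)$ with $v\in\{-1,0,1\}$ make this a $(2,1/8)$-hard pair. Hence $\mathcal E_T^*\ge T^{1/3}/96$, whereas the Type-I excess is at most $2$. If any one arm is deleted, Theorem 7 gives $\mathcal E_T^*=O(1)$, since $H\le\log2$ and $D\le1$.

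## 7 Conclusion

Competing with the optimal worst-case regret costs order $T^{1/3}$ even with exact rewards, and this cost first appears at four arms. The results are information-theoretic: both algorithms enumerate a cover of the reward class and are not computationally efficient in general. We leave open whether the logarithm for three arms is needed, as well as the rates for rough kernels and for continuous arm sets.

## Appendix A: Proofs Related to Reward Estimation

### Proof of Lemma 1

For a linear class, the bound on $H$ is the volume bound for the unit ball of a normed space. The evaluation functionals along a sequence counted by $D$ are linearly independent, so $D\le\bar d$. Then (2) follows from $\log(1+x)\le\sqrt x$.

On $\mathbb R^d$, the Matérn RKHS is the Sobolev space of order $\nu+d/2$. It embeds in $C^{\nu'}$ for every $\nu'<\nu$. The Gaussian RKHS embeds in every $C^{\nu'}$.

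Fix $\epsilon=u/4\le1/2$. For each arm, approximate $g(\cdot,a)$ by Taylor polynomials on a grid. This has uniform error at most $\epsilon\|g\|_{\mathcal H}$ and uses $m=O(\epsilon^{-d_x/\nu'})$ bounded linear functionals of $g$. Let $E$ be the span of their representers. Every $g\perp E$ satisfies $\|g\|_\infty\le\epsilon\|g\|_{\mathcal H}$. Equivalently, every feature $k(z,\cdot)$ lies within $\epsilon$ of $E$.

An $\epsilon$-net of the unit ball of $E$ is thus a $2\epsilon$-net of $\mathcal F$ in sup norm. Hence $H(u)\le m\log(3/\epsilon)$.

For $D$ we use a determinant argument in the style of DeVore, Petrova and Wojtaszczyk (2013). In a sequence of length $n$ counted by $D(u)$, each feature is at distance more than $u/2=2\epsilon$ from the span of its predecessors. Its Gram determinant therefore exceeds $(2\epsilon)^{2n}$.

Suppose $n>m$. The Gram eigenvalues sum to $n$, and all but the largest $m$ sum to at most $n\epsilon^2$. By AM–GM,
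$$(2\epsilon)^{2n}<\Big(\frac nm\Big)^m\Big(\frac{n\epsilon^2}{n-m}\Big)^{n-m}\le2^n\epsilon^{2(n-m)}.$$
So $D(u)\le2m\log_2(1/\epsilon)$. Thus (2) holds for any $\alpha>d_x/\nu'$, and we may choose $\nu'>d_x$. ∎

## Appendix B: Proofs Related to the Lower Bound

### B.1 Proof of Lemma 2

Put $\omega=\min\{1,(n^2/\tau)^{1/3}\}$ and $\epsilon=1/(4\sqrt{\omega\tau})$. Then $\epsilon\le1/4$ and
$$n/\omega\ge\sqrt{\omega\tau}=\min\{(n\tau)^{1/3},\sqrt\tau\}.\tag{3}$$
Under $Q_\sigma$, draw $j$ uniformly. Independently, let $v=0$ with probability $1-\omega$, and $v=\pm\sigma$ with probability $\omega(1\pm\epsilon)/2$. The context is $x_{j,v}$.

By (b), $MR_t(f)\le r_f(x_t,\sigma)$. The excess in round $t$ is therefore at least $f(x_t,\sigma)-f(x_t,a_t)$. Given $\sigma$, the context $x_t$ is independent of $a_t$. By (a) and (c), the conditional mean of this difference is

- $0$ if $a_t=\sigma$;
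- $2\kappa\omega\epsilon$ if $a_t=-\sigma$;
- at least $\kappa\ge2\kappa\omega\epsilon$ if $a_t$ is a probe.

This proves nonnegativity.

Let $N$ be the expected number of probes in the first $\tau$ rounds. If $N\ge n/(12\omega)$, the claim follows from (3). Otherwise, (d) shows that the event that $f_+(x_t,a_t)\ne f_-(x_t,a_t)$ for some $t\le\tau$ has probability at most $2\omega N/n\le1/6$.

Consider a second run with the same contexts and internal randomness, but with all rewards computed from $f_+$. The runs coincide outside that event. The second run depends on $\sigma$ only through the contexts, and
$$\mathrm{KL}(Q_+^{\otimes\tau}\,\|\,Q_-^{\otimes\tau})\le\tau\omega\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le3\tau\omega\epsilon^2=\frac3{16}.$$
By Pinsker's inequality, the total variation distance is below $1/3$. In any round $t\le\tau$, the second run thus selects arm $\sigma$ with probability at most $2/3$.

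In the real run, it follows that $\Pr(a_t\ne\sigma)\ge1/6$. Therefore
$$\mathbb E\,\mathcal E_\tau\ge\frac{2\kappa\omega\epsilon\tau}{6}=\frac{\kappa\sqrt{\omega\tau}}{12}.\qquad∎$$

### B.2 Proof of Theorem 3

**Linear classes.** Let $n=K-2$ and number the probes $1,\ldots,n$. Let $\mathcal X\subset\mathbb R$ consist of $\bar d-1$ clusters, each of diameter at most $\Delta$, at mutual distances greater than $\Delta$. Each cluster is a defense region. Cluster $i$ has $3n$ points $x_{i,j,v}$. For $\sigma\in\{\pm1\}^{\bar d-1}$ and probes $a$, set
$$f_\sigma(x_{i,j,v},\pm)=\pm\frac v8,\qquad f_\sigma(x_{i,j,v},a)=\begin{cases}(2+\sigma_iv)/8,&a=j,\\-1,&a\ne j.\end{cases}$$
These functions are bounded by $1$. They are affine in $\sigma$ and span a space of dimension $\bar d$.

On cluster $i$, arm $\sigma_i$ has regret $1/4$ everywhere. The average reward of a probe over $j$ is at most $\frac3{8n}-(1-\frac1n)\le-\frac5{16}$. The two values of $\sigma_i$ therefore give an $(n,1/8)$-hard pair.

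Draw the signs independently and uniformly. Present each cluster in turn for $\tau=\lfloor T/(\bar d-1)\rfloor$ rounds, as in Lemma 2. The history before block $i$ is independent of $\sigma_i$, so it counts as internal randomness in that lemma. Continue the last block through any remaining rounds, which have nonnegative expected excess. Then
$$\mathbb E\,\mathcal E_T\ge\frac{\bar d-1}{96}\min\{(n\tau)^{1/3},\sqrt\tau\}.$$
Part 1 follows from $n\ge K/2$, $\bar d-1\ge\bar d/2$ and $\tau\ge T/(2\bar d)$.

**Kernel classes.** There is a dense subspace $\mathcal G\subset C(\mathcal X)$ such that $g\in\mathcal H$ whenever every $g(\cdot,a)$ lies in $\mathcal G$.

- For a Matérn kernel, take the polynomials. Such a $g$ extends to a smooth compactly supported function.
- For the Gaussian kernel, take the span of the Gaussian sections on $\mathcal X$, which is dense (Steinwart 2001). The joint kernel is a product, and its Gram matrix on the arms is invertible. The functions for different arms can therefore be chosen separately.

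Fix a defense region $B$. Choose six disjoint closed balls $B_{j,v}$ of positive radius relative to $B$, for $j\in\{1,2\}$ and $v\in\{-1,0,1\}$. We first construct $w_1\in\mathcal G$ such that
$$w_1\le1\text{ on }B,\qquad\max_{B_{1,v}}w_1=1,\qquad w_1\le-3\text{ on }B_{2,v}\quad\text{for each }v.\tag{4}$$

Take continuous $\varphi_v:B\to[0,1]$ with maximum $1$ that vanish outside $B_{1,v}$. Take a continuous $\chi:B\to[0,1]$ equal to $0$ on the balls $B_{1,v}$ and to $1$ on the balls $B_{2,v}$. Approximate these four functions by elements of $\mathcal G$. This gives $w^s\in\mathcal G$, affine in $s\in[\frac12,\frac32]^3$, that is within $1/4$ of $\sum_vs_v\varphi_v-4\chi$ on $B$ for every such $s$.

The function $F_v(s)=\max_{B_{1,v}}w^s$ is continuous, and $|F_v(s)-s_v|\le1/4$. Hence $s\mapsto(s_v+1-F_v(s))_v$ maps the cube into itself. At a Brouwer fixed point, all three maxima equal $1$. Outside the balls $B_{1,v}$ we have $w^s\le1/4$, and on the balls $B_{2,v}$ we have $w^s\le-15/4$. This proves (4).

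Construct $w_2$ symmetrically, and choose $x_{j,v}\in B_{j,v}$ with $w_j(x_{j,v})=1$. A dense subspace interpolates any finite data, so some $\psi\in\mathcal G$ has $\psi(x_{j,v})=v$. Put $M=2\max_B|\psi|\ge2$ and define
$$f_\sigma(x,\pm)=\pm\kappa\psi(x),\qquad f_\sigma(x,j)=\kappa\big(\sigma\psi(x)+Mw_j(x)\big)\quad(j=1,2).$$
Further probes copy probe 1. Choose $\kappa>0$ small enough that both functions lie in $\mathcal F$.

Conditions (a) and (d) hold with $n=2$. On $B$,
$$r_{f_\sigma}(\cdot,\sigma)=\kappa\max\{0,-2\sigma\psi,Mw_1,Mw_2\}\le\kappa M,$$
with equality at all six contexts. This gives (b). The average in (c) is at most $\kappa(1-M)\le-\kappa$. Lemma 2 now yields $\mathcal E_T^*\ge\kappa T^{1/3}/12$. ∎

## Appendix C: Proofs Related to HedgeMR

Let $c^*$ be the cell containing $f$, and let $\xi_t$ indicate uniform exploration. Write $s_t=s_t(x_t,a_t)$. Let $\mathbb E_t$ denote expectation given the past and $(\hat x_t,x_t)$.

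### C.1 Two Basic Inequalities

Suppose that $f\in\mathcal F_t$ for all $t$. If $\xi_t=0$, then
$$f(x_t,a_t)\ge g_{t,c_t}(x_t,a_t)-s_t\ge(\ell_t-m_t)(c_t)-s_t.$$
If $\xi_t=1$, then $f(x_t,a_t)\ge-1\ge(\ell_t-m_t)(c_t)-2$.

The maps $g\mapsto g^*(x)$ and $g\mapsto MR_t(g)$ are respectively 1- and 2-Lipschitz in sup norm. Hence $f^*(x_t)-MR_t(f)\le(\ell_t-m_t)(c^*)+3/T$. Summing gives
$$\mathcal E_T\le\underbrace{G_T(c^*)-\sum_t(\ell_t-m_t)(c_t)}_{=:\ \mathcal R}+\sum_ts_t+2\sum_t\xi_t+3.\tag{5}$$

The arm of largest width at $x_t$ is played with probability at least $\rho/K$. For $\rho>0$ and any nonnegative function $\varphi$, this gives
$$\varphi(\bar s_t)\le(K/\rho)\,\mathbb E_t\varphi(s_t).\tag{6}$$

### C.2 Proof of Theorem 4

Since $\mathcal E_T\le2T$, we may assume $L\le T$.

**Inputs.** Set $\rho=0$ if $K\ge\sqrt{T/L}$, and $\rho=(KL^2/T^2)^{1/3}\le1$ otherwise.

Let $\epsilon_j=2^{1-j}$ and $J=\lceil\log_22T\rceil$. Let $\mathcal P_0=\{\mathcal F\}$, and let $\mathcal P_j$ be the common refinement of optimal partitions at diameters $\epsilon_1,\ldots,\epsilon_j$. The cells are the parts of $\mathcal P_J$. We have
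$$\log|\mathcal P_j|\le H_j:=L\sum_{i=1}^j\epsilon_i^{-\alpha}=O_\alpha(L\epsilon_j^{-\alpha}).$$

Put $o_{t,j}=\min\{\epsilon_{j-1},\bar s_t\}$. If $\rho=0$, define $S_j=T\epsilon_{j-1}^2$. Otherwise define $S_j=2(K/\rho)L\epsilon_{j-1}^{2-\alpha}$. In both cases $\mathbb E\sum_to_{t,j}^2\le S_j$. In the second case this follows from (6) and (2), because (1) gives
$$\sum_t\min\{\epsilon,s_t\}^2\le\int_0^\epsilon2uD(u)\,du.$$

Let $p^{(j)}$ be the marginal of $p$ on $\mathcal P_j$. Take $\eta_j=\sqrt{H_j/S_j}$ and
$$\Psi(p)=\sum_{j=1}^J\eta_j^{-1}\,\mathrm{Ent}(p^{(j)}),$$
where $\mathrm{Ent}$ is Shannon entropy.

**One round.** Let $F_t$ be the objective maximized by $p_t$. For a distribution $p$ on $\mathcal C_t$, put $\delta_j=\|p^{(j)}-p_t^{(j)}\|_1$. Entropy is 1-strongly concave in $\ell_1$, so
$$F_t(p)\le F_t(p_t)-\sum_j\frac{\delta_j^2}{2\eta_j}.$$

Let $\ell_t^{(j)}(c)$ be the minimum of $\ell_t$ over the cells of $\mathcal C_t$ in the same part of $\mathcal P_j$ as $c$. Then $\ell_t^{(0)}$ is constant and $\ell_t^{(J)}=\ell_t$. The difference $\ell_t^{(j)}-\ell_t^{(j-1)}$ is constant on parts of $\mathcal P_j$. It lies in $[0,o_{t,j}]$, because $|g^*(x)-g'^*(x)|\le\max_a|g(x,a)-g'(x,a)|$. Therefore
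$$\langle p-p_t,\ell_t\rangle\le\frac12\sum_jo_{t,j}\delta_j.$$

Let $\Phi_t$ be the maximum of $\langle p,G_t\rangle+\Psi(p)$ over distributions on $\mathcal C_t$, with $\mathcal C_0=\mathcal C_1$. Since $\mathcal C_t\subseteq\mathcal C_{t-1}$, we have $F_t(p_t)\le\Phi_{t-1}-\langle p_t,m_t\rangle$. Adding the last two displays and maximizing over each $\delta_j$ gives
$$\Phi_t\le\Phi_{t-1}+\langle p_t,\ell_t-m_t\rangle+\frac18\sum_j\eta_jo_{t,j}^2.$$

**Summation.** We have $\Phi_0\le\sum_jH_j/\eta_j$ and $\Phi_T\ge G_T(c^*)$. Given the past and both contexts, $c_t$ has law $p_t$. Hence $\mathbb E\mathcal R\le2\sum_j\sqrt{H_jS_j}$.

If $\rho=0$, this is $O_\alpha(\sqrt{LT})$. Otherwise it is
$$O_\alpha\Big(L\sqrt{K/\rho}\,\sum_j\epsilon_j^{1-\alpha}\Big)=O_\alpha\big((KL^2T)^{1/3}\big),$$
and $\mathbb E\sum_t\xi_t=\rho T=(KL^2T)^{1/3}$. Our choice of $\rho$ selects the smaller of the two rates.

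Finally, $\sum_ts_t\le\int_0^2D(u)\,du=O_\alpha(L)$, and $L$ is at most either rate. Substituting in (5) completes the proof. ∎

### C.3 Proof of Theorem 5

We may assume $\Gamma\le T$.

**Confidence sets.** Apply John's theorem to the symmetric convex hull of the evaluation functionals. This gives features with $\|\phi(x,a)\|_2\le1$ such that every $g\in\mathcal F$ equals $\langle\phi,\theta_g\rangle$ with $\|\theta_g\|_2\le\sqrt{\bar d}$.

Let $\lambda=1/(\bar dT)$, $\phi_t=\phi(x_t,a_t)$ and $\mathbf V_t=\lambda I+\sum_{i\le t}\phi_i\phi_i^\top$. Let $\hat\theta_t$ be the ridge estimate, and put
$$\gamma=\bar d\log(1+T^2),\qquad h=T^{-1/2}+b\sqrt{\gamma+2\log(1/\delta)}.$$
We use two facts from Abbasi-Yadkori et al. (2011, Theorem 2 and Lemmas 10–11):

- With probability at least $1-\delta$, $\|\theta_f-\hat\theta_t\|_{\mathbf V_t}\le h$ for all $0\le t\le T$.
- Always, $\sum_t\min\{1,\|\phi_t\|^2_{\mathbf V_{t-1}^{-1}}\}\le2\gamma$.

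Let $\mathcal F_t$ consist of the $g\in\mathcal F$ with $\|\theta_g-\hat\theta_i\|_{\mathbf V_i}\le h$ for all $0\le i<t$. If it becomes empty, play arbitrarily and stop the sums below. This cannot happen on the event in the first fact.

Now $s_t\le\min\{2,2h\|\phi_t\|_{\mathbf V_{t-1}^{-1}}\}$, and at most $2\gamma$ rounds have $\|\phi_t\|_{\mathbf V_{t-1}^{-1}}>1$. Hence
$$\sum_ts_t\le4\gamma+2h\sqrt{2T\gamma}=O(\Gamma+b\Gamma\sqrt T),\qquad\sum_ts_t^2=O\big(\Gamma(1+b^2\Gamma)\big).\tag{7}$$

**Inputs.** If $K\ge\sqrt{T/\Gamma}$, set $\rho=0$ and $S=T$. Otherwise set $\rho=(K\Gamma^2/T^2)^{1/3}$ and $S=K\Gamma(1+b^2\Gamma)/\rho$. Use $N=e^{H(1/T)}$ cells, so that $\log N=O(\Gamma)$. Take $\Psi=\mathrm{Ent}/\eta$ with $\eta=\sqrt{\Gamma/S}$.

Then $p_t\propto e^{\eta(G_{t-1}-m_t)}$. The total weight $W_t=\sum_{c\in\mathcal C_t}e^{\eta G_t(c)}$, with $W_0=N$, satisfies $W_t\le W_{t-1}\,\mathbb E_{p_t}e^{\eta\ell_t}/\mathbb E_{p_t}e^{\eta m_t}$. Therefore
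$$\eta G_T(c^*)\le\log N+\sum_t\big[\log\mathbb E_{p_t}e^{\eta\ell_t}-\log\mathbb E_{p_t}e^{\eta m_t}\big].\tag{8}$$

**Concentration.** For bounded adapted $Y_t$, Markov's inequality gives
$$\sum_tY_t\le\sum_t\log\mathbb E_te^{Y_t}+\log(1/\delta)$$
with probability at least $1-\delta$. We apply this four times.

The choices $Y_t=\eta m_t(c_t)$ and $Y_t=-\eta\ell_t(c_t)$, together with (8), give
$$\eta\mathcal R\le O(\Gamma)+\sum_t\big[\log\mathbb E_{p_t}e^{\eta\ell_t}+\log\mathbb E_{p_t}e^{-\eta\ell_t}\big]\le O(\Gamma)+\frac{\eta^2}4\sum_t\bar s_t^2.$$
The last step is Hoeffding's lemma, since $\ell_t$ has range at most $\bar s_t$.

The choice $Y_t=\xi_t$ gives $\sum_t\xi_t\le2\rho T+\log(1/\delta)$.

For $\rho>0$, take $Y_t=-s_t^2/4$. Using (6) and $e^{-y}\le1-y/2$ on $[0,1]$, we obtain
$$\sum_t\bar s_t^2\le\frac K\rho\Big(2\sum_ts_t^2+8\log\frac1\delta\Big)=O(S).$$
For $\rho=0$, the bound $\sum_t\bar s_t^2\le4S$ is immediate.

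On the intersection of the five events, (5) and (7) give
$$\mathcal E_T=O\big(\sqrt{\Gamma S}+\rho T+\Gamma+b\Gamma\sqrt T\big).$$
This proves the claim when $\rho=0$. Otherwise $\rho T=(K\Gamma^2T)^{1/3}\le\sqrt{\Gamma T}$, and so
$$\sqrt{\Gamma S}=\rho T\sqrt{1+b^2\Gamma}\le\rho T+b\Gamma\sqrt T.\qquad∎$$

## Appendix D: Proofs Related to SlackMR

### D.1 Proof of Lemma 6

Drop the index $t$. The proof uses only the following data. Each cell $c$ has a reward vector in $[-1,1]^3$ with regrets $r_c(a)$, an arm $\pi(c)$, and a number $m(c)\le2$, such that
$$y(c):=r_c(\pi(c))\le m(c).$$
Put $Z=\mathbb E_pe^\ell-\mathbb E_pe^m$. We repeatedly use that $e^x$ has slope between $1$ and $e^2$ on $[0,2]$.

It suffices to treat $u=0$. Indeed, for each $a\notin\mathcal U$, replace its reward in every cell by its reward in one fixed cell. Replace $m$ by $\min\{2,m+2u\}$. The inequality $y\le m$ is preserved, and the $P_a$ are unchanged. The quantities $q$, $\ell$, $m$ and $Z$ change by $O(u)$. We may therefore assume that arms outside $\mathcal U$ have the same reward in all cells.

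**Case 1: $\mathcal U$ is empty.** The regrets $r(a)$ do not depend on $c$, and $P_ar(a)\le P_aM_a$. Put
$$\bar r=\sum_aP_ar(a),\qquad\bar M=\sum_aP_aM_a,\qquad\mu'=\min(M_1,M_2).$$
Jensen's inequality and the 1-strong convexity of $e^x$ on $[0,2]$ give
$$\mathbb E_pe^m\ge\sum_aP_ae^{M_a}\ge e^{\bar M}+\frac12\sum_aP_a(M_a-\bar M)^2\ge e^{\bar M}+\frac{P_2}4(\mu-\mu')^2.$$
If $r(3)=0$, then $\ell\le\bar r\le\bar M$, so $Z\le0$.

Otherwise $r(1)=0$ or $r(2)=0$, and hence $\bar r\le\bar M-P_2\mu'$. Since $\ell\le\bar r+2\rho$,
$$Z\le2e^2\rho-P_2\Big(\mu'+\frac{(\mu-\mu')^2}4\Big)\le2e^2\rho-\frac{P_2\mu^2}8\le0.$$
Here we used $\mu'\ge\mu'^2/4$ and $2e^2/128<1/8$.

**Case 2: $\mathcal U=\{3\}$.** The difference $z=r_c(1)-r_c(2)$ does not depend on $c$. If $P_2=0$, then $\ell=y$ and $Z\le0$. Otherwise, averaging $z\le r_c(1)\le m(c)$ over cells with $\pi(c)=1$ gives $z\le M_1$. Likewise $-z\le M_2$. Thus $|z|\le\mu$.

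Define $\zeta(c)$ to be $-P_2z$, $P_1z$ or $0$ according as $\pi(c)$ is $1$, $2$ or $3$. Then
$$\mathbb E_p\zeta=0,\qquad\mathbb E_p\zeta^2\le P_2\mu^2,\qquad\mathbb E_p[y|\zeta|]\le2P_2\mu^2.$$
For $\pi(c)\in\{1,2\}$, we have $\ell(c)\le y(c)+\zeta(c)+2(P_3+\rho)$. The remaining cells have total mass $P_3$. Also, for $y\in[0,2]$ and $|\zeta|\le2$,
$$e^{y+\zeta}-e^y\le\zeta+O(y|\zeta|+\zeta^2).$$
Combining these bounds gives
$$Z\le\mathbb E_p[e^{y+\zeta}-e^y]+O(P_3+\rho)\le O(P_2\mu^2+P_3+\rho)=O(q(3)).$$
The last step uses $P_2\mu^2=128\rho$ and $q(3)\ge\max(P_3,\rho)$.

**Case 3: $\mathcal U$ contains arm 1 or arm 2.** Then $q(\mathcal U)\ge(1-\rho)P_2\ge P_2/2$. For every cell, $\ell(c)-y(c)\le2(1-q(\pi(c)))$. Since $1-P_1\le2P_2$ and $\rho\le P_2$,
$$Z\le2e^2\big(1-(1-\rho)P_1^2\big)\le10e^2P_2\le20e^2q(\mathcal U).\qquad∎$$

### D.2 Proof of Theorem 7

Inequality (8) holds for SlackMR with $\eta=1$ and $\log N=H(u)$, by the same calculation. Since $\mathbb E_{p_t}e^{m_t}\ge1$, Lemma 6 and $\log x\le x-1$ give
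$$G_T(c^*)\le H(u)+C\sum_t\big(q_t(\mathcal U_t)+u\big).$$

The representative of $c^*$ is within $u$ of $f$. The conditional expected excess in round $t$ is therefore at most $(\ell_t-m_t)(c^*)+4u$.

Finally, $a_t\in\mathcal U_t$ implies $s_t(x_t,a_t)>u$. By (1), $\mathbb E\sum_tq_t(\mathcal U_t)\le D(u)$. Taking expectations proves the bound, and Lemma 1 gives the two special cases. ∎
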